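\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{{\cal C}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}
\frenchspacing
\title{Growing Barab\'asi Queues and Invasion Percolation on bounded-degree
networks:\\ the exponent 3/2 is extremal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a priority queue in which executed tasks generate new ones along an
arbitrary directed network of bounded out-degree. Priorities are independent,
but arrivals may depend on the whole past. We prove that if the expected queue
length after $n$ steps is of order $n$, then an expected fraction at least
$ct^{-1/2}$ of the executed tasks has waited longer than $t$, for all
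$1\le t\le cn^{2/3}$. No such network therefore has a waiting time exponent
above the value $3/2$ of the Cayley tree. For networks with a sharp threshold,
which include bond Invasion Percolation on $\mathbb{Z}^d$ for all $d\ge2$, we
obtain optimal bounds: the tree formulas bound from below the generating
function of the avalanche sizes and, in the Abel sense, the amplitude of the
waiting time tail. If in addition the mean cluster size obeys the mean-field
bound, the tail is exactly of order $t^{-1/2}$.
\end{abstract}
\maketitle

Service by priority is a standard explanation for the broad {\em waiting time
distributions} (WTD) seen in correspondence and in other human activities
\cite{bara1,bara2,Vazquez06}. When the list of tasks is free to grow, the basic
solvable models give a law $t^{-\alpha}$ with $\alpha=3/2$, that is, a tail of
order $t^{-1/2}$. Gabrielli and Caldarelli \cite{GC} found this law in a queue
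where each executed task generates $m$ new ones, by recognizing its dynamics as
Invasion Percolation (IP) \cite{WW83} on a Cayley tree. A tree, however, is a
very special way for tasks to generate tasks. In general some tasks have more
consequences than others, and different tasks may lead to the same one. The
arrivals then depend on everything done before, and the random walk behind the
exponent $3/2$ is lost. Here we ask what remains of the $3/2$ law on a general
network of bounded out-degree. First, we show that $\alpha\le3/2$ whenever the
queue grows linearly, with no symmetry or stationarity assumption. Second, for
networks with a sharp threshold, we compare avalanches and waiting times with
those of the tree, with optimal constants. Third, we show that $\alpha=3/2$
under a mean-field bound on the cluster size. Last, we bound the speed at which
a network with a sharp threshold can approach stationarity.

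For arrivals independent of the past, the theory goes back to Cobham
\cite{Cobham}, and the exponent $3/2$ is derived in \cite{AW97,GL06}.
Independent arrivals in heavy-tailed batches change the exponent \cite{masuda}.
Networks of interacting agents, each with a list of fixed length \cite{MGK}, are
a different model from ours. IP is understood in detail on regular trees
\cite{NW83,AGHS}. On lattices and quasi-transitive graphs it is known to select
the percolation threshold \cite{CCN,HPS}, and the acceptance probability at the
threshold has been studied in the plane \cite{BD}. Its avalanches are described
by a scaling theory \cite{Maslov,PMB}. The closest rigorous estimates concern
ordinary percolation on graphs with symmetries. They are the mean-field bound on
the gap exponent \cite{DN85} and the bounds on adjacent large clusters in
\cite{AKN,Hghost}. An avalanche, by contrast, grows in whatever part of the
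network its predecessors have left. To our knowledge no lower bound on the
waiting time tail of IP has been proved on general graphs.

The model is as follows. A {\em network} is a directed graph with out-degrees at
most $D$ and an infinite vertex set $V$, all reachable from a root $o$. Vertices
are tasks. An edge $v\to w$ means that executing $v$ adds $w$ to the list,
unless $w$ has appeared before. The tasks carry independent {\em weights} $U_v$,
uniform on $[0,1]$. The priority of $v$ is $1-U_v$, so the lightest task is
served first. We put $v_0=o$ and $\cC_k=\{v_0,\dots,v_k\}$. The queue
$\partial\cC_k$ consists of the out-neighbors of $\cC_k$ that are not in
$\cC_k$, and $v_{k+1}$ is its lightest element. We write $X_k=U_{v_k}$ for
$k\ge1$ and $X_0=1$. A task $w$ arrives at time
$a(w)=\min\{k:w\in\partial\cC_k\}$, and $v_k$ has waited $W_k=k-a(v_k)$ steps.
The tail of the WTD after $n$ steps is
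\[
F_n(t)=\frac1n\sum_{k=1}^n\Prob(W_k>t).
\]
Only executed tasks are counted, so tasks left in the queue do not contribute.

This is site IP on the network. The model of \cite{GC} is the rooted tree in
which each vertex has $m$ children. Bond IP on a graph of bounded degree is also
included: the tasks are the bonds, each pointing to the bonds that touch it, and
$o$ points to the bonds at the starting site.

For $0<x<1$, call $k$ an {\em $x$-start} if $X_k>x$. An {\em $x$-avalanche}
consists of the steps from one $x$-start up to, and not including, the next. Let
$S$ be its number of steps and $N$ the number of tasks that arrive during it.
For $Z\subset V\setminus\{v\}$, let $K_x(v,Z)$ consist of $v$ and of the
vertices reached from $v$ by directed paths whose other vertices lie in $Z$ and
have weight at most $x$. Put $\chi(x)=\sup_v\E|K_x(v,V\setminus\{v\})|$. We say
that the network has a {\em sharp threshold} $p\in(0,1)$ if
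\be
\chi(x)<\infty\ \mbox{ for }x<p,\qquad
\E\,\#\{k\le n:X_k>x\}=o(n)\ \mbox{ for }x>p.
\label{sharp}
\ee
We then write $m=1/p$, which need not be an integer. The Cayley tree has the
sharp threshold $1/m$, since its avalanches are independent branching processes.
Bond IP on any infinite connected quasi-transitive graph of finite degree with
$p_c<1$ has the sharp threshold $p_c$. Indeed the mean cluster size is finite
below $p_c$ \cite{AV}, and for $x>p_c$ almost surely only finitely many invaded
weights exceed $x$ \cite{HPS}.

By a {\em stationary WTD} we mean any limit point, as $n\to\infty$, of the laws
with tails $F_n$. Likewise, take the expected number of $x$-avalanches started
in steps $1,\dots,n$ with a given value of $(S,N)$, and divide it by their
expected total number. A {\em stationary avalanche law} is any limit point of
these laws. We shall see that under Eq.~(\ref{sharp}), with $x<p$, both families
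are tight. Our results are the following.

\medskip\noindent{\bf Theorem 1.} {\em For every $D$ and $\delta>0$ there is
$c>0$ with the following property. If a network has out-degrees at most $D$, and
$n$ is such that $\E|\partial\cC_n|\ge\delta n$, then}
\[
F_n(t)\ge c\,t^{-1/2}\qquad\mbox{\em for all integers }1\le t\le c\,n^{2/3}.
\]

\noindent{\bf Theorem 2.} {\em Suppose that the network has a sharp threshold
$p=1/m$.

(a) For $0<x<p$ and $0<z<1$, let $f_x(z)$ be the unique root in $(0,1)$ of
$f=z(1-x+xf)^m$. Every stationary law of the $x$-avalanches satisfies
\be
\E S=\frac1{1-mx},\qquad \E z^S\ge f_x(z),
\label{gen}
\ee
with equality in the second relation if and only if $N=mS$ almost surely.
Moreover $\Prob(S\ge s)\le Cs^{-1/2}$, where $C$ depends only on $p$.

(b) Every stationary WTD satisfies $\Prob(W>t)\ge ct^{-1/2}$ for all $t\ge1$,
with $c>0$, and
\be
\liminf_{z\uparrow1}\frac{1-\E z^W}{\sqrt{1-z}}\ge\frac23\sqrt{2(1-p)}.
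\label{amp}
\ee
On the Cayley tree the ratio converges to this constant.}

\medskip\noindent{\bf Theorem 3.} {\em Suppose that the network has a sharp
threshold $p$ and that $\chi(x)\le A/(p-x)$ for all $x<p$. Then there are
$c,C>0$ such that all stationary laws satisfy:

(a) $cs^{-1/2}\le\Prob(S\ge s)\le Cs^{-1/2}$ for the $x$-avalanches, when
$0<x<p$ and $1\le s\le c(p-x)^{-2}$;

(b) $ct^{-1/2}\le\Prob(W>t)\le Ct^{-1/2}$ for all $t\ge1$.}

\medskip\noindent{\bf Theorem 4.} {\em Suppose that the network has a sharp
threshold $p$. Let $\phi_n$ be the expected histogram of the weights in
$\partial\cC_n$, normalized to be a probability density, and let
$\phi_s(x)=\one\{x>p\}/(1-p)$. Then there is $c>0$ such that
$\int_0^1|\phi_n-\phi_s|\,dx\ge cn^{-1/2}$ for all large $n$.}

\medskip
Some growth assumption is needed in Theorem 1, since on a half-line every
waiting time equals one. The equality case $N=mS$ in Theorem 2 is the arrival
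rule of \cite{GC}, read on whole avalanches. Eq.~(\ref{amp}) implies that a tail
$\Prob(W>t)\sim\kappa t^{-1/2}$ must have
$\kappa\ge\frac23\sqrt{2(1-p)/\pi}$, the value on the tree. The bound on $\chi$
in Theorem 3 holds for bond percolation on $\mathbb{Z}^d$ with $d\ge11$
\cite{AN84,HS90,FH17}, and on nonamenable Gromov hyperbolic quasi-transitive
graphs \cite{Hhyp}. The criterion $p_c<p_{2\to2}$ used in \cite{Hhyp} has been
announced for all nonamenable quasi-transitive graphs \cite{OpenAI}. Our proofs
do not use this announcement.

The proofs rest on four elementary features of the dynamics. Let
$Z_k=V\setminus(\cC_{k-1}\cup\partial\cC_{k-1})$ be the set of tasks not yet
seen before step $k$, with $Z_0=V\setminus\{o\}$. We ignore ties, which have
probability zero.

1) The weights seen before step $k$ determine $v_k$, $X_k$ and $Z_k$. Given
them, the weights in $Z_k$ are independent and uniform. In particular the
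weights, listed in order of arrival, form an independent uniform sequence. Let
$\Lambda_n\le Dn$ be the expected number of arrivals before time $n$. The
expected number of these with weight in an interval $I$ is $|I|\Lambda_n$.

2) We have $X_{k+1},\dots,X_{k+s}\le x$ if and only if at least $s$ tasks
outside $\cC_k$ can be reached from $\cC_k$ through tasks of weight at most $x$.
Indeed, as long as some such task is unexecuted, one of them is in the queue.

3) If $X_k\ge x$, all other tasks of $\partial\cC_{k-1}$ are heavier than $x$.
Hence the first weight above $x$ after step $k$ is executed exactly
$|K_x(v_k,Z_k)|$ steps later. Thus $|K_x(v_k,Z_k)|$ is the size of the avalanche
begun at an $x$-start $k$.

4) For $w\ne o$, the {\em postponed run} is the dynamics with $U_w$ replaced by
$2$. We denote its weights and unseen sets by $X^w_k$ and $Z^w_k$, and put
\[
e_w(u)=\min\{k>a(w):X_k^w>u\},\qquad\min\emptyset=\infty.
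\]
Neither this run nor $a(w)$ depends on $U_w$. The true run agrees with the
postponed one before step $e_w(U_w)$, and executes $w$ at that step. As $u$
increases, $e_w(u)$ increases and $Z^w_{e_w(u)}$ shrinks. So {\em a heavier task
finds less unexplored network behind it}. This monotonicity will replace the
independence of arrivals. Describing a waiting task by the weights to which it
has lost is also the idea of Run Time Statistics \cite{Marsili}.

\medskip
We begin with the avalanches, and assume Eq.~(\ref{sharp}) until the proof of
Theorem 1. Let $x<p$. If $u,u'\in K_x(v,Z)$, there is a vertex $u''$ with paths
$v\to u''$, $u''\to u$, $u''\to u'$ which, once their initial points are
removed, are disjoint and have weights at most $x$. The van den Berg--Kesten
inequality then gives the tree-graph bound of \cite{AN84},
\be
\E|K_x(v,Z)|^2\le\chi(x)^3.
\label{tree}
\ee
So the largest $x$-avalanche started by time $n$ has expected size at most
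$\sqrt{(n+1)\chi(x)^3}=o(n)$. As the avalanches partition time,
\be
\E\sum_{k=1}^n\one\{X_k>x\}\,|K_x(v_k,Z_k)|=n+o(n).
\label{sum}
\ee
A task of weight at most $x$ that is waiting at time $n$ belongs to the
avalanche in progress. Hence $\E\,\#\{k\le n:X_k\le x\}=x\Lambda_n+o(n)$, and
$\limsup\Lambda_n/n\le1/x$. For $x'>p$, Eq.~(\ref{sharp}) gives
$x'\Lambda_n\ge n-o(n)$. It follows that $\Lambda_n\sim mn$, and
\be
\E\,\#\{k\le n:X_k>x\}\sim(1-mx)n,\qquad \E|\partial\cC_n|\sim(m-1)n.
\label{rates}
\ee
By Eq.~(\ref{tree}) and $N\le DS$, the avalanche laws are tight and uniformly
integrable. Eqs.~(\ref{sum}) and (\ref{rates}) then give $\E S=1/(1-mx)$, a sum
rule familiar from \cite{Maslov,PMB}.

\medskip\noindent{\em Proof of Theorem 2(a).} We regrow the $x$-avalanches at a
lower level. Choose $(v,Z)$ with probability proportional to the expected number
of $x$-starts $k\in[1,n]$ with $(v_k,Z_k)=(v,Z)$, and draw new weights on $Z$.
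For $0<y\le x$, let $S=|K_y(v,Z)|$, and let $N$ be the number of vertices of $Z$
that are out-neighbors of some vertex of this cluster. The probability that
$(S,N)=(s,j)$ has the form
\be
c_n(s,j)\,y^{s-1}(1-y)^{j-s+1},
\label{form}
\ee
with $c_n$ independent of $y$. For $y=x$ this is the avalanche law, by features
1 and 3. Along a subsequence on which that law converges, the coefficients $c_n$
converge. So the laws converge for all $y\le x$, to limits $\mu_y$ that again
have the form (\ref{form}). By Eq.~(\ref{tree}) their means converge too. We
also write $\mu_y$ for expectations. The key claim is
\be
\mu_y(S)\le\frac1{1-my}\qquad(0<y<x).
\label{key}
\ee
To prove it, put
\[
\Phi(u)=\sum_{w\ne o}\E\big[\,|K_y(w,Z^w_{e_w(u)})|\,;\ e_w(u)\le n\big].
\]
By feature 4, $\Phi$ is nonincreasing, and for every interval $I$
\[
\int_I\Phi(u)\,du=\E\sum_{k=1}^n\one\{X_k\in I\}\,|K_y(v_k,Z_k)|.
\]
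Eq.~(\ref{sum}) at level $y$ says that $\int_y^1\Phi=n+o(n)$. For $p<q<1$,
Eq.~(\ref{sharp}) gives $\int_q^1\Phi\le\chi(y)\,o(n)$. Monotonicity gives
$\int_x^q\Phi\le\frac{q-x}{q-y}\int_y^q\Phi$. Letting $n\to\infty$ and then
$q\downarrow p$, we get
\[
\limsup_n\frac1n\int_x^1\Phi\le\frac{p-x}{p-y}=\frac{1-mx}{1-my}.
\]
Division by the rate $1-mx$ of the $x$-starts proves Eq.~(\ref{key}).

Explore the cluster one vertex at a time. Wald's identity gives
$\mu_y(S)=1+y\mu_y(N)$, so Eq.~(\ref{key}) is equivalent to
$\mu_y(N-mS)\le0$. Now let $f=f_x(z)$, which exists and is unique by convexity.
Put $\rho=1-x+xf<1$ and $y=xf/\rho<x$. Then $x/y=\rho/f$,
$(1-x)/(1-y)=\rho$ and $z=f\rho^{-m}$. Eq.~(\ref{form}) and Jensen's inequality
give
\[
\mu_x(z^S)=\mu_y\big(z^S\rho^Nf^{1-S}\big)=f\,\mu_y\big(\rho^{N-mS}\big)
\ge f\rho^{\,\mu_y(N-mS)}\ge f.
\]
Equality holds exactly when $N-mS$ is constant and has mean zero under $\mu_y$.
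Since $\mu_x$ and $\mu_y$ have the same null sets, this is the stated condition.

For the tail, write $\lambda=1-z$, $u=1-mx$ and $\varphi=1-f_x(z)$. The root
$f_x(z)$ is also defined for $x=p$. It decreases in $x$, and $f_p(z)\to1$ as
$z\to1$. Expanding $z=(1-\varphi)(1-x\varphi)^{-m}$ gives
\be
\lambda=u\varphi+\Big[\frac{1-p}2+O(u+\varphi)\Big]\varphi^2.
\label{exp}
\ee
Thus $(1-z^s)\,\mu_x(S\ge s)\le1-f_p(z)\le C\sqrt{1-z}$, and we take
$z=1-1/(2s)$.\done

\noindent{\em Proof of Theorem 3(a).} Only the lower bound is left. Condition on
$K_y(v,Z)$. Each of its outer neighbors in $Z$ has weight at most $x$ with
probability $(x-y)/(1-y)$. Every other vertex of $K_x(v,Z)\setminus K_y(v,Z)$ is
reached from such a neighbor through vertices that have not been examined. Hence
\[
\mu_x(S)\le\mu_y(S)\Big[1+D\,\frac{x-y}{1-y}\,\chi(x)\Big].
\]
For $y=p-\epsilon$ with $p-x\le\epsilon<p$, this gives
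$\mu_y(S)\ge c_1/\epsilon$. Theorem 2(a) gives
$\mu_y(S\wedge s)\le\mu_x(S\wedge s)\le C_1\sqrt s$, where we may assume
$c_1<pC_1$. Choose $\epsilon=c_1/(2C_1\sqrt s)$, which is allowed when
$s\le c(p-x)^{-2}$. By the Cauchy--Schwarz inequality and Eq.~(\ref{tree}),
\[
\frac{c_1}{2\epsilon}\le\mu_y(S;\,S\ge s)\le
\big[A^3\epsilon^{-3}\mu_x(S\ge s)\big]^{1/2}.
\]
So $\mu_x(S\ge s)\ge c\epsilon$, as required.\done

We turn to the waiting times. On any network, let $nR_n(x,t)$ be the expected
number of times $k\ge0$ for which the first $x$-start after $k$ lies in
$(k+t,n]$. Equivalently, $nR_n(x,t)$ is the expected sum of $(S-t)_+$ over the
$x$-avalanches that are followed by an $x$-start no later than $n$. Note that
$R_n\le1$.

\medskip\noindent{\bf Lemma 1.} {\em For $\beta,\varepsilon\in(0,1/2]$ there are
$c,C>0$ such that, on every network and for all integers $n,t,r\ge1$,
\be
F_n(t)\ge(1-\varepsilon)\int_\beta^{1-\beta}R_n(x,t+r)\,\frac{dx}x-Ce^{-cr}.
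\label{low}
\ee
If the network has a sharp threshold $p$, then for all $t\ge0$}
\be
\limsup_nF_n(t)\le D\int_0^p\limsup_nR_n(x,t)\,dx.
\label{up}
\ee

\noindent{\em Proof.} By feature 4,
\be
nF_n(t)=\int_0^1\sum_{w\ne o}\Prob\big(a(w)+t<e_w(x)\le n\big)\,dx,
\label{rep}
\ee
where $x$ is the weight of the executed task. The event shown is independent of
$U_w$. If $U_w>x$, then $e_w(x)$ is the first $x$-start after $a(w)$ in the true
run. So the integrand equals $1/(1-x)$ times the expected number of tasks
heavier than $x$ that arrive at the times counted by $R_n(x,t)$.

Take $x\in[\beta,1-\beta]$ and one of the avalanches counted, of size $S>t+r$.
The times in question are its first $j=S-t$ steps. The tasks executed in its
steps $2,\dots,j+1$ have weight at most $x$, and they arrived during those $j$
steps. List the arriving weights from the start of the avalanche onward, and let
$L_j$ be the number above $x$ that precede the $j$-th one below $x$. Then at
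least $L_j$ tasks heavier than $x$ arrive during those steps. For each fixed
$j$, given the past, $L_j$ is a sum of $j$ independent geometric variables of
mean $(1-x)/x\le1/\beta$. The avalanche therefore contributes at least
\[
(1-\varepsilon)\frac{1-x}x\,(S-t-r)_+
-\sum_{i>r}\frac i\beta\,\one\{L_i<(1-\varepsilon)\E L_i\}
\]
such tasks. By Chernoff's bound the last sum has conditional mean at most
$Ce^{-cr}$. At most $n$ avalanches start before time $n$, and Eq.~(\ref{low})
follows.

On the event in Eq.~(\ref{rep}), the postponed run executes $t$ tasks of weight
at most $x$ directly after time $a(w)$. By feature 2 so does the true run. Thus
$a(w)$ is either counted by $R_n(x,t)$ or lies in the avalanche in progress at
time $n$. At most $D$ tasks arrive per step, so for $x<p$ the integrand is at
most $DnR_n(x,t)+o(n)$. It is also at most $Dn$. By Eq.~(\ref{rates}), the
weights above any $q<p$ contribute at most $(1-mq)n+o(n)$ to the integral. We
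let $n\to\infty$ and then $q\uparrow p$.\done

\noindent{\em Proof of Theorems 2(b) and 3(b).} Since $(S-t)_+\le S^2/t$,
Eqs.~(\ref{tree}), (\ref{rates}) and (\ref{up}) give
\[
\limsup_nF_n(t)\le D\int_0^p\min\Big\{1,\frac{(1-mx)\chi(x)^3}t\Big\}\,dx.
\]
The right side tends to zero as $t\to\infty$, which proves tightness. If
$\chi(x)\le A/(p-x)$, it is at most $Ct^{-1/2}$. The lower bound $ct^{-1/2}$ in
both theorems follows from Eq.~(\ref{rates}) and Theorem 1, which is proved
independently below.

For Eq.~(\ref{amp}), keep the notation $\lambda=1-z$. We have
$\lambda\sum_{t\ge0}z^t(S-t)_+=S-z(1-z^S)/\lambda$. So Eqs.~(\ref{gen}) and
(\ref{rates}) give, for $x<p$,
\be
\liminf_n\lambda\sum_{t\ge0}z^tR_n(x,t)\ge g_x(z):=
\Big[1-(1-mx)\frac{z\,(1-f_x(z))}\lambda\Big]_+.
\label{g}
\ee
Also $1-\E z^W=\lambda\sum_{t\ge0}z^t\,\Prob(W>t)$. We apply Eq.~(\ref{low})
with $\beta=\min\{p/2,1-p\}$ and $r=\lceil\lambda^{-1/4}\rceil$, and use
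$1/x\ge m$ for $x<p$. Fatou's lemma gives
\[
1-\E z^W\ge(1-\varepsilon)\,m\int_{p/2}^pg_x(z)\,dx-\lambda(r+1)-Ce^{-cr}.
\]
The last two terms are $o(\sqrt\lambda)$. Substitute
$1-mx=v\sqrt{2(1-p)\lambda}$. By Eq.~(\ref{exp}), for fixed $v>0$ and
$\lambda\to0$,
\[
1-f_x(z)\sim\sqrt{\frac{2\lambda}{1-p}}\,\big(\sqrt{1+v^2}-v\big),\qquad
g_x(z)\to\big(\sqrt{1+v^2}-v\big)^2.
\]
Since $\int_0^\infty(\sqrt{1+v^2}-v)^2dv=2/3$, Eq.~(\ref{amp}) follows from
Fatou's lemma on letting $\varepsilon\to0$.

On the Cayley tree $D=m$, $R_n(x,t)\to(1-mx)\E(S-t)_+$, and Eq.~(\ref{g}) is an
equality. So Eq.~(\ref{up}) gives $1-\E z^W\le m\int_0^pg_x(z)\,dx$. There
$\chi(x)=1/(1-mx)$, and Eq.~(\ref{tree}) gives
$g_x(z)\le\min\{1,\lambda/(1-mx)^2\}$. Dominated convergence yields the matching
upper bound.\done

We now drop the assumption of a sharp threshold and prove Theorem 1. The level
below which tasks get served may be random and may drift in time, and avalanches
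may be infinite. Two lemmas deal with this. The first is an instance of the
relative entropy method of Dewan and Muirhead \cite{DM}, close to the form given
in \cite{Htri}.

\medskip\noindent{\bf Lemma 2.} {\em Let $\beta\le y\le x\le1-\beta$, and let
$s\ge1$ be an integer with $4Ds(x-y)^2\le\beta$. Then for all $v$ and $Z$}
\[
\E\big[|K_x(v,Z)|\wedge s\big]\le4\,\E\big[|K_y(v,Z)|\wedge s\big].
\]

\noindent{\em Proof.} Explore the cluster by testing one out-neighbor at a time.
Stop when it is exhausted or has $s$ vertices. If $Y\le s$ vertices are found,
at most $DY$ tests were made. Let $\E_x$ and $\E_y$ refer to the outcomes at the
two levels. By the chain rule, the relative entropy of the first law with
respect to the second satisfies
\[
H\le D\,\E_x[Y]\,\frac{(x-y)^2}{y(1-y)}\le\frac{\E_x[Y]}{2s}.
\]
The entropy inequality gives $\E_x[Y/s]\le H+\log\E_y\,e^{Y/s}$. Since
$e^u\le1+2u$ on $[0,1]$, the last term is at most $2\E_y[Y]/s$.\done

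The second lemma gives each task a threshold that does not depend on its own
weight. Fix a horizon $T$. If $a(w)<T$, let $\Theta_w$ be the largest weight
executed during $(a(w),T]$ when $U_w$ is replaced by $0$.

\medskip\noindent{\bf Lemma 3.} {\em If $w=v_j$ with $1\le j<T$, and
$M=\max_{j<k\le T}X_k$, then $|U_w-\Theta_w|\le|U_w-M|$.}

\medskip\noindent{\em Proof.} It suffices to show that
$M\le\Theta_w\le\max\{M,U_w\}$. In the true run all weights executed during
$(a(w),T]$ are at most $\max\{M,U_w\}$. By feature 2 this remains so when $U_w$
is lowered. Next let $M=X_i$ with $j<i\le T$. The set $\cC_{i-1}$ contains
$\cC_{a(w)}$ and $w$, and has at most $T$ elements. So the modified run must
leave it during $(a(w),T]$. It does so through a task of $\partial\cC_{i-1}$,
whose weight is at least $M$.\done

The idea of the proof is this. Let $h$ be of order $t^{-1/2}$ and let $\eta$ be
small. If few tasks wait long, a positive fraction of the time is spent in
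avalanches begun by tasks $w$ whose weight is within $\eta h$ of $\Theta_w$. By
feature 4 and Lemma 2, these tasks would begin comparable avalanches if they
were lighter by about $h$. Such weights are more likely by a factor of order
$1/\eta$, and there is not enough time to execute all those avalanches.

\medskip\noindent{\em Proof of Theorem 1.} We may assume $\delta\le1$. Put
\[
\beta=\frac\delta{12D^2},\quad\eta=\frac\delta{1000D},\quad\ell=4t,\quad
h=\frac\beta{6\sqrt{D\ell}},\quad B=\lfloor n/\ell\rfloor,\quad T=B\ell.
\]
Then $3h\le\beta$, and Lemma 2 applies with $s=2\ell$ and $x-y=2h$. For a
suitable $c_1=c_1(D,\delta)>0$, the condition $t\le c_1n^{2/3}$ ensures
\be
\eta^2Bh\ge1.
\label{range}
\ee
Divide the steps $1,\dots,T$ into $B$ consecutive blocks of length $\ell$. Let
$\xi_b$ be the point of $[\beta,1-\beta]$ closest to the largest weight executed
in block $b$. Put
\[
\zeta_b=\max_{b\le b'\le B}\xi_{b'},\qquad\Gamma=\sum_{b=1}^B(\zeta_b-\xi_b).
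\]
We shall show that Eq.~(\ref{range}) implies
\be
\E\Gamma>\eta^2Bh.
\label{goal}
\ee

Let us first see that this is enough. If $\beta<x<1-\beta$ and
$\xi_b\le x<\zeta_b$, then block $b$ contains no $x$-start, but a later block
does. So the first $2t$ times of block $b$ are counted by $R_n(x,2t)$.
Eq.~(\ref{low}) with $r=t$ and $\varepsilon=1/2$ gives
\[
F_n(t)\ge\frac tn\,\E\Gamma-Ce^{-ct}\ge\frac{\eta^2h}8-Ce^{-ct}.
\]
This proves the theorem for $t_0\le t\le c_1n^{2/3}$, with $t_0=t_0(D,\delta)$.
Smaller $t$ are covered because $F_n$ is nonincreasing, once the constant of the
theorem is taken small enough and below $c_1/t_0$.

Suppose now that Eq.~(\ref{goal}) fails. Call a block $b\in\{4,\dots,B-1\}$
{\em calm} if
\be
2\beta<\zeta_{b-3}<1-2\beta\qquad\mbox{and}\qquad
\min\{\xi_{b-1},\xi_{b+1}\}\ge\zeta_{b-3}-\eta h.
\label{calm}
\ee
Let $\nu$ be the number of calm blocks. We obtain incompatible bounds on $\E\nu$
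in four steps.

(i) {\em Many blocks are calm.} Let $B'$ be the number of $b$ with
$\zeta_b<1-2\beta$. These are the last $B'$ blocks. If $B'<B$, a weight at least
$1-2\beta$ is executed in block $B-B'$, and at that moment the queue holds no
lighter task. So in all cases each task of $\partial\cC_n$ either has weight at
least $1-2\beta$ or arrived in the last $(B'+2)\ell$ steps. By feature 1,
\[
\delta n\le2\beta D(n+1)+D\ell\,(\E B'+2),
\]
so $\E B'\ge(\delta/D-4\beta)B-2$. A block with $\zeta_b\le2\beta$ consists of
tasks of weight at most $2\beta$, so the expected number of such blocks is at
most $2\beta DB$. The first condition in Eq.~(\ref{calm}) therefore holds, on
average, for at least $\delta B/(2D)-6$ of the blocks $4,\dots,B-1$. Since
$\zeta$ is nonincreasing with values in $[0,1]$,
\[
\sum_{b=4}^{B-1}\big[(\zeta_{b-3}-\xi_{b-1})+(\zeta_{b-3}-\xi_{b+1})\big]
\le6+2\Gamma.
\]
The terms are nonnegative, and the right side has mean at most $8\eta^2Bh$ by
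Eq.~(\ref{range}) and our supposition. So the second condition fails, on
average, for at most $8\eta B$ blocks. As $\delta/(2D)=500\eta$,
\be
\E\nu\ge492\,\eta B-6.
\label{many}
\ee

(ii) {\em Calm blocks are covered by avalanches begun near the threshold.} Call
a time $j\in(2\ell,T)$ {\em marked} if
\[
2\beta-h<X_j<1-2\beta,\qquad X_{j-2\ell},\dots,X_{j-1}\le X_j+h,\qquad
|X_j-\Theta_{v_j}|\le\eta h.
\]
Let $k$ be a time in a calm block $b$. Let $j$ be the time of the largest weight
from the beginning of block $b-1$ up to and including $k$. All weights from
block $b-3$ to block $B$ are at most $\zeta_{b-3}$. Both $X_j$ and
$\max_{j<i\le T}X_i$ are at least $\zeta_{b-3}-\eta h$, because of blocks $b-1$
and $b+1$ respectively. By Lemma 3, $j$ is marked. Moreover $k-j<2\ell$, and no
weight executed in $(j,k]$ exceeds $X_j$. By feature 3,
\be
\ell\nu\le\sum_{j\ {\rm marked}}|K_{X_j}(v_j,Z_j)|\wedge2\ell.
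\label{cover}
\ee

(iii) {\em Lowering the weights.} Let $y$ range over the grid
$h\mathbb{Z}\cap[\beta+h,1-\beta-h]$. For $w\ne o$, let $\sigma=\sigma_{w,y}$ be
the first $k$ with $\max\{a(w),2\ell\}<k\le T$ such that
\be
X^w_k>y\qquad\mbox{and}\qquad
X^w_i\le y+2h\ \mbox{ for }\ \min\{a(w),k-2\ell-1\}<i<k.
\label{sigma}
\ee
If there is no such $k$, put $\sigma=\infty$. Define
\[
Y_{w,y}(x)=\one\{\sigma<\infty\}\,\big(|K_x(w,Z^w_\sigma)|\wedge2\ell\big).
\]
Suppose that $j$ is marked and $w=v_j$. Then $U_w\in(y,y+h]$ for some grid point
$y$, and by feature 4 the time $k=j$ satisfies Eq.~(\ref{sigma}). Hence
$\sigma\le j$ and $Z_j=Z^w_j\subset Z^w_\sigma$. So Eq.~(\ref{cover}) gives
\[
\ell\nu\le\sum_{w,y}Y_{w,y}(y+h)\,\one\{|U_w-\Theta_w|\le\eta h\}.
\]
Both $Y_{w,y}$ and $\Theta_w$ are functions of the weights other than $U_w$.
Also, the event $\{\sigma=k\}$ is determined by the weights that the postponed
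run has seen before step $k$. So Lemma 2 applies conditionally on those weights.
We obtain
\be
\ell\,\E\nu\le2\eta h\sum_{w,y}\E Y_{w,y}(y+h)
\le8\eta h\sum_{w,y}\E Y_{w,y}(y-h)=8\eta\,\E\Sigma,
\label{gain}
\ee
where
\[
\Sigma=\sum_{w,y}Y_{w,y}(y-h)\,\one\{y-h<U_w\le y\}.
\]

(iv) {\em The time available.} Consider a nonzero term of $\Sigma$. Since
$X^w_\sigma>y\ge U_w$, the true run executes $w$ at a time $j\le\sigma$. This
time is a $(y-h)$-start, and $Z_j\supset Z^w_\sigma$. So the term is at most the
size, truncated at $2\ell$, of the $(y-h)$-avalanche begun at $j$. For fixed
$y$, these avalanches occupy disjoint time intervals. The terms for which $j$
lies in a given block $b$ therefore sum to at most $3\ell$.

We now count the values of $y$ that can occur for block $b$. Since $X_j>y-h$, we
have $\xi_b>y-h$. Put $k_0=\min\{a(w),\sigma-2\ell-1\}$. The true and postponed
runs agree up to time $k_0$. The tasks that the postponed run executes strictly
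between $k_0$ and $\sigma$ have weight at most $y+2h$, and do not include $w$.
By feature 2, $X_i\le y+2h$ for $k_0<i<\sigma$. Also $k_0<j\le\sigma$ and
$X_j\le y$. So $j$ belongs to a stretch of $2\ell$ consecutive steps in $[1,T]$
with weights at most $y+2h$. This stretch contains one of the blocks $b-1$, $b$,
$b+1$. Thus
\[
\min\{\xi_{b-1},\xi_b,\xi_{b+1}\}-2h\le y<\xi_b+h,
\]
where indices outside $[1,B]$ are omitted. At most
$4+(|\xi_b-\xi_{b-1}|+|\xi_b-\xi_{b+1}|)/h$ grid points qualify. Comparing $\xi$
with the monotone sequence $\zeta$ gives
$\sum_b|\xi_{b+1}-\xi_b|\le1+2\Gamma$, which has mean at most $3\eta^2Bh$. Hence
\[
\E\Sigma\le3\ell\,(4B+6\eta^2B)\le30\,\ell B.
\]
By Eq.~(\ref{gain}), $\E\nu\le240\,\eta B$. Together with Eq.~(\ref{many}) this
forces $\eta B<1$, contradicting Eq.~(\ref{range}). So Eq.~(\ref{goal})
holds.\done

Our last question is the speed of the approach to stationarity. In \cite{GC} a
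mean-field approximation gave corrections of order $1/n$ to the histogram on the
tree, and the true relaxation was expected to be slower. Theorem 4 confirms this
expectation, in the $L^1$ norm, on every network with a sharp threshold. The
proof uses a change of measure of the kind introduced in \cite{CCFS}.

\medskip\noindent{\em Proof of Theorem 4.} Let $Q(x)\le D(n+1)$ be the number of
tasks $w$ with $U_w>x$ and $a(w)\le n$ for which $(a(w),n]$ contains no
$x$-start. As in the proof of Lemma 1,
\[
\E|\partial\cC_n|\ \phi_n(x)=\sum_{w\ne o}\Prob\big(a(w)\le n<e_w(x)\big)
=\frac{\E Q(x)}{1-x}.
\]
Let $\psi$ be the increasing bijection of $[0,1]$ that sends $x$ to $x'$ and is
linear on each side of $x$. Applying $\psi$ to all weights does not change the
order of execution. So $Q(x)$ for the original weights equals $Q(x')$ for the
new ones. The variable $Q(x')$ depends only on the first $D(n+1)$ weights in
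order of arrival. Each new weight has relative entropy at most
$(x-x')^2/[x'(1-x')]$ with respect to the uniform law. For $x,x'$ near $p$,
Pinsker's inequality therefore gives
\[
|\E Q(x)-\E Q(x')|\le Cn^{3/2}|x-x'|.
\]
By Eq.~(\ref{rates}), the function $(1-x)\phi_n(x)$ has Lipschitz constant at
most $C\sqrt n$ near $p$. But $(1-x)\phi_s(x)$ jumps by $1$ at $p$. Hence for
every $0<u<cn^{-1/2}$ we have $|\phi_n-\phi_s|\ge1/4$ at one of the points
$p\pm u$. Integration over $u$ completes the proof.\done

To conclude, the exponent $3/2$ found on the Cayley tree is an upper bound for
every linearly growing priority queue generated by a network of bounded
out-degree. The reason is not the presence of a random walk, but the fact that
delaying a task can only reduce the new work that it reveals. When the threshold
is sharp, the same fact makes the tree formulas optimal bounds, and under the
mean-field condition on $\chi$ the exponent is exactly $3/2$. These results
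concern tails and generating functions, and hold for every limit law. We have
not proved that the limit law is unique, or that the range $t\le cn^{2/3}$ is
optimal. We also leave open whether the exponent is strictly below $3/2$ in
dimensions three to five, as the scaling theory of \cite{Maslov,PMB} suggests.

\end{document}
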